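# Stability and marginal values in lexicographic linear goal programming: a graph criterion and its limits

Claude

*Autonomous unpublished manuscript*

In lexicographic linear goal programming (GP), an arbitrarily small error in the coefficient matrix can make the optimum jump. We determine when this happens for problems with finite data, in which any prescribed set of coefficients is perturbed together with all targets. The optimal set is stable exactly when certain graphs, built from the primal and the multidimensional dual solutions, have no path from an undetermined variable to a priced goal. The test takes polynomial time and needs no nondegeneracy. When the optimum is unique, it also decides whether all marginal values are finite. If the test is still passed after small changes of targets and bounds, Mills' formula holds for matrix perturbations. If instead only the nonzero coefficients are perturbed and zero targets stay exact, deciding continuity of the optimal value is complete for the universal theory of the reals, even with two priority levels and a unique optimum.

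## 1. Introduction

We study how a lexicographic (preemptive) linear goal program responds to errors in its coefficient matrix. With one priority level and finite data, the optimal value is always stable, and its directional derivatives are given by the formula of Mills [9]. Williams [16] and Robinson [12] found the corresponding regularity conditions for general linear programs.

Ogryczak [10] built a symmetric duality for GP so that dual variables could be read as marginal values. He obtained Mills' formula for perturbations of targets and bounds. He excluded the other data because the lexicographic minimum can be unstable (see [7]). The work known to us leaves the following gaps:

— later results on lexicographic problems vary the right-hand sides [4] or the accuracy with which the levels are solved [1];

— the classical criteria let every coefficient vary, zeros included, and few priority structures survive such perturbations (Corollary 3.1);

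— results for restricted perturbations concern feasibility [11] or the value of one linear program [5], or give sufficient conditions only [15].

Our main result, Theorem 3.1, is a necessary and sufficient condition for stability of the optimal set. It assumes finite data and allows errors in all targets. The number of levels, the degeneracy and the set of inexact coefficients are arbitrary. The condition can be checked in polynomial time and implies a Lipschitz estimate. Its form resembles the path criteria of structured control theory [3], but we know of no such criterion for optimal sets, even with one level.

Section 4 extends Mills' formula to matrix perturbations under an additional continuity assumption, which cannot be dropped. Section 5 shows that stability becomes computationally hard if the targets are exact, or if one asks only about the value of a problem with many optima.

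We use the following notation:

- $\preccurlyeq$ is the lexicographic order of column vectors, applied to matrices column by column;
- $(v)_+$ is the componentwise positive part;
- $(v)_L=v$ if $v\succcurlyeq0$, and $(v)_L=0$ otherwise, again column by column;
- $v^{[k]}$ consists of the first $k$ components of $v$;
- $Y_i$ is the $i$-th column of $Y$, and $e_i$ is the $i$-th unit vector;
- $\|\cdot\|$ is the maximum norm, and $\operatorname{dist}_H$ is the Hausdorff distance.

## 2. The primal, the dual and their perturbations

Following [10], we write a problem with goals $I=\{1,\dots,m\}$, variables $J=\{1,\dots,n\}$ and $K$ priority levels as

$$\text{GPP:}\quad\operatorname{lexmin}\{G(Cx):\ b^-\le x\le b^+\},\qquad G(z)=U(-z)_++W(z)_+ .\tag{2.1}$$

Here $U$ and $W$ are $K\times m$ weight matrices. **All data are finite**, $U+W\succcurlyeq0$ and $b^-\le b^+$. A nonzero target is written as the coefficient of a variable fixed at 1.

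Any lexicographic linear program with bounded variables fits this form when its constraints are treated as goals of top priority. A linear objective is a goal with $U_i=-W_i$.

Fix a set $E\subseteq I\times J$ of inexact coefficients. A *perturbation* is a tuple $h=(\Gamma,r,\beta^-,\beta^+)$, where

$\Gamma$ — an $m\times n$ matrix that vanishes outside $E$,

$r$ — an arbitrary vector of target shifts,

$\beta^-,\beta^+$ — bound shifts, with $\beta^-_j\le\beta^+_j$ whenever $b^-_j=b^+_j$.

The perturbed problem is

$$\operatorname{lexmin}\{G((C+\Gamma)x+r):\ b^-+\beta^-\le x\le b^++\beta^+\}.$$

Its optimal achievement vector is $a(h)$ and its optimal set is $S(h)$. The optimal set for the first $k$ levels is $S_k(h)$. We omit the argument when $h=0$. The *marginal vector* is

$$a'_h=\lim_{\alpha\to0+}\frac{a(\alpha h)-a}{\alpha}.$$

Each component of this limit exists in $[-\infty,\infty]$, because $a(\cdot)$ is semialgebraic.

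The proofs use the expanded form. Put

$$p=(x,d^-,d^+),\qquad Ap=Cx+d^--d^+,\qquad Fp=Ud^-+Wd^+,\qquad \Gamma p=\Gamma x .$$

Fix a number $D$ exceeding $1+\|Cx\|$ for all feasible $x$. Let $B(h)$ be the box given by the perturbed bounds on $x$ and by $0\le d_i^\pm\le D$. Define

$$P_0(h)=\{p\in B(h):\ (A+\Gamma)p+r=0\},$$

and let $P_k(h)$ be the set of minimizers of $(Fp)_k$ over $P_{k-1}(h)$. We have

$$Fp=G(d^+-d^-)+(U+W)\min(d^-,d^+).$$

Hence, for small $h$, $P_k(h)$ is a nonempty polytope whose projection on $x$ is $S_k(h)$.

The multidimensional dual has a $K\times m$ matrix of variables:

$$\text{GPD:}\quad\operatorname{lexmax}\{(-YC)_Lb^--(YC)_Lb^+:\ -W\preccurlyeq Y\preccurlyeq U\}.$$

Its optimal set is denoted by $S^*$.

**PROPOSITION 2.1** ([10], Proposition 3.2, Corollary 3.2 and Theorem 3.4).

1° *Both problems have optimal solutions, and their optimal values agree. For feasible $x$ and $Y$,*
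$$G(Cx)\succcurlyeq-YCx\succcurlyeq(-YC)_Lb^--(YC)_Lb^+ .$$

2° *If $\Gamma=0$, then*
$$a'_h=\operatorname*{lexmax}_{Y\in S^*}\,[-Yr+(-YC)_L\beta^--(YC)_L\beta^+].$$

In 2°, the shift $r_i$ is regarded as the value of a fixed variable with column $e_i$.

Every $p\in B$ and $Y\in S^*$ satisfy $Fp\succcurlyeq Y(d^--d^+)$. Together with 1°, this gives

$$p\in B,\quad Ap+r=0,\quad Y\in S^*\quad\Longrightarrow\quad Fp\succcurlyeq a-Yr. \tag{2.2}$$

Goal $i$ is *priced at level $k$* if $Y_i^{[k]}\ne0$ for some $Y\in S^*$. Otherwise it is *free at level $k$*. To recognize free goals, consider the polytope

$$Q_k(i)=\{(p,\rho):\ p\in B,\ Ap+\rho e_i=0,\ (Fp)^{[k]}=a^{[k]}\}.$$

It lists the ways of absorbing a shift of target $i$ without changing the first $k$ achievements. Its section at $\rho=0$ is $P_k$.

**PROPOSITION 2.2.** *Goal $i$ is free at level $k$ if and only if $\rho$ takes both signs on $Q_k(i)$.*

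*Proof.* By (2.2), $\rho Y_i^{[k]}\succcurlyeq0$ for all $(p,\rho)\in Q_k(i)$ and $Y\in S^*$. If both signs occur, then $Y_i^{[k]}=0$.

Conversely, let $i$ be free. By Proposition 2.1, the marginal vectors for $r=\pm e_i$ are finite and their first $k$ components vanish. For each sign, one basis of the expanded problem is optimal for all small shifts, so the achievement vector is affine in the shift. Its first $k$ components therefore remain equal to $a^{[k]}$. ∎

## 3. The stability criterion

Variable $j$ is *loose at level $k$* if $x_j$ is not constant on $S_k$. For each $k=1,\dots,K$, form a directed graph whose nodes are the variables and the goals. It has

— an arc from variable $j$ to goal $i$ if $(i,j)\in E$;

— an arc from goal $i$ to variable $j$ if $i$ is free at level $k$ and $x_j$ is not constant on $Q_k(i)$.

A *critical path at level $k$* is a directed path from a loose variable to a priced goal.

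For example, let $x_1,x_2\in[-1,1]$ and take the achievement function

$$\bigl(\,|x_2+\gamma_1x_1|+(1+\gamma_2x_2)_+\,,\ |x_1|\,\bigr)^T,$$

with nominal values $\gamma_1=\gamma_2=0$. An error in either coefficient alone is harmless. If both are inexact, a critical path runs from $x_1$ through the first goal and $x_2$ to the second goal. Accordingly, $|x_1|$ jumps from 0 to 1 for small errors with $\gamma_1\gamma_2\neq0$.

**THEOREM 3.1.** *For problem (2.1) and the perturbations of Section 2, the following statements are equivalent:*

1° *no level has a critical path;*

2° *$\operatorname{dist}_H(S(h),S)=O(\|h\|)$ as $h\to0$;*

3° *there is a point $x^0\in S$ such that, for every $h$, $\operatorname{dist}(x^0,S(\alpha h))\to0$ as $\alpha\to0+$.*

*They imply each of the next three statements, and are equivalent to each of them if $S$ is a single point:*

4° *$\|a(h)-a\|=O(\|h\|)$ as $h\to0$;*

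5° *$a(\cdot)$ is continuous at $0$;*

6° *all marginal vectors $a'_h$ are finite.*

*For rational data, statement 1° can be decided in polynomial time.*

*Proof.* **1° ⇒ 2°.** Put $\varepsilon=\|h\|$. All implied constants depend only on the unperturbed problem. We show by induction on $k$ that

$$\operatorname{dist}_H(P_k(h),P_k)=O(\varepsilon). \tag{3.1}$$

For $k=0$, take a point of either set and move $x$ by at most $\varepsilon$ into the other box. A change of $O(\varepsilon)$ in the deviations then restores the equations, by the choice of $D$.

Assume (3.1) for $k-1$. Then $a_k(h)=a_k+O(\varepsilon)$. So every point of $P_k(h)$ is within $O(\varepsilon)$ of a point of $P_{k-1}$ whose $k$-th achievement is $a_k+O(\varepsilon)$. By Hoffman's theorem [6], the distance to a fixed nonempty polyhedron is at most a constant times the violation of its constraints. Hence every point of $P_k(h)$ is within $O(\varepsilon)$ of $P_k$.

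It remains to approximate every point of $P_k$ by a point of $P_k(h)$. Fix $p^*$ in the relative interior of $P_k$. Call a coordinate *pinned* if it is at a bound at $p^*$. It is then at that bound throughout $P_k$. The other coordinates of $p^*$ are at distance at least $\eta>0$ from their bounds.

Let $R$ be the set of goals reachable from loose variables at level $k$. By 1°, they are all free. For $i\in R$, Proposition 2.2 and convexity give points $(p^+,\rho)$ and $(p^-,-\rho)$ of $Q_k(i)$ with $\rho>0$. Let $N$ be the matrix with columns $N_i=(p^+-p^-)/(2\rho)$, $i\in R$. It has three properties.

(a) $AN_i=-e_i$ and $(FN_i)^{[k]}=0$.

(b) $N_i$ vanishes in the pinned coordinates, since $p^\pm\in B$ and their midpoint lies in $P_k$.

(c) $\Gamma N_i$ is supported on $R$. Indeed, if the $x_j$-component of $N_i$ is nonzero, then $i\to j$ is an arc. Every goal with an inexact coefficient in column $j$ is then reachable.

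By (c), we may regard $\Gamma N$ as an operator on $\mathbb R^R$. Its norm is $O(\varepsilon)$.

Choose $p\in P_k(h)$ and $p'\in P_k$ with $p-p'=O(\varepsilon)$. Given any $p''\in P_k$ and $\theta\in[0,1]$, put $q=(1-\theta)p''+\theta p^*$. The $x$-parts of $q$ and $p'$ differ only in loose variables, so $\Gamma(q-p')$ is supported on $R$. Define

$$\zeta=(\mathrm{Id}-\Gamma N)^{-1}\Gamma(q-p'),\qquad \tilde p=p+(q-p')+N\zeta .$$

By (a), $(F\tilde p)^{[k]}=(Fp)^{[k]}$ and

$$(A+\Gamma)(\tilde p-p)=\Gamma(q-p')-\zeta+\Gamma N\zeta=0.$$

By (b), the pinned coordinates of $\tilde p$ equal those of $p$, so they satisfy the perturbed bounds.

Moreover, $\|\tilde p-q\|\le M\varepsilon$ with $M$ independent of $p''$ and $\theta$. The unpinned coordinates of $q$ are at distance at least $\theta\eta$ from their bounds, and the bounds move by at most $\varepsilon$. Taking $\theta=(M+1)\varepsilon/\eta$ gives $\tilde p\in B(h)$. Thus $\tilde p\in P_k(h)$ and $\tilde p-p''=O(\varepsilon)$. This proves (3.1), and $k=K$ gives 2°.

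**2° ⇒ 3°** is immediate.

**3° ⇒ 1°.** Suppose that level $k$ has a critical path, and take a shortest one,

$$j_1\to i_1\to j_2\to\dots\to j_s\to i_s .$$

Its nodes are distinct, the goals $i_1,\dots,i_{s-1}$ are free, and $i_s$ is priced. Fix any $x^0\in S$ and put $p^0=(x^0,(-Cx^0)_+,(Cx^0)_+)$. We construct $h$ such that $S(\alpha h)$ stays away from $x^0$.

Choose $q^0$ with $p^0+q^0\in P_k$ and $q^0_{j_1}\ne0$. For $1\le t<s$, choose $q^t$ and $\rho_t$ with $(p^0+q^t,\rho_t)\in Q_k(i_t)$ and $q^t_{j_{t+1}}\ne0$. Then

$$Aq^0=0,\qquad Aq^t=-\rho_te_{i_t}\quad(t\ge1),\qquad (Fq^t)^{[k]}=0\quad(t\ge0).$$

Since the path is shortest, $q^t_{j_u}=0$ for $u>t+1$. Also $\rho_t\neq0$, for otherwise $j_{t+1}$ would be loose.

As $i_s$ is priced, there are $Y\in S^*$ and $\sigma=\pm1$ with $\pi:=-\sigma Y_{i_s}^{[k]}\succ0$. Let the only nonzero entries of $\Gamma$ be $\Gamma_{i_tj_t}=\gamma_t$, where

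$$\gamma_t=\rho_t/q^{t-1}_{j_t}\quad(t<s),\qquad \gamma_s=-\sigma/q^{s-1}_{j_s}.$$

Put $h=(\Gamma,\ \sigma e_{i_s}-\Gamma x^0,\ 0,\ 0)$. The equations of the problem perturbed by $\alpha h$ read

$$(A+\alpha\Gamma)(p-p^0)=-\alpha\sigma e_{i_s}. \tag{3.2}$$

We first solve (3.2) at no cost to the first $k$ levels, respecting only the bounds that are active at $p^0$. Let

$$q=\sum_{t=0}^{s-1}\alpha^t\eta_tq^t,\qquad\eta_0=1.$$

For $1\le t<s$, component $i_t$ of $(A+\alpha\Gamma)q$ vanishes exactly when

$$\eta_t=\eta_{t-1}+\sum_{u=t}^{s-1}\alpha^{u-t+1}\eta_u\,q^u_{j_t}/q^{t-1}_{j_t}.$$

At $\alpha=0$, this square system has the unique solution $\eta_t=1$. It therefore has a positive solution for small $\alpha>0$. The only nonzero component of $(A+\alpha\Gamma)q$ is then component $i_s$, which equals $-\sigma\alpha^s\eta_{s-1}$. Hence

$$\hat p=p^0+q/(\alpha^{s-1}\eta_{s-1})$$

satisfies (3.2), and $(F\hat p)^{[k]}=a^{[k]}$. It also satisfies every bound active at $p^0$, because $q$ is a nonnegative combination of feasible directions.

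Now let $p\in B$ be any solution of (3.2) with $\|p-p^0\|<\delta$. Here $\delta$ is fixed so that $|\gamma_s|\delta<1$ and every bound inactive at $p^0$ is inactive at $p$. Apply (2.2) with $r=\alpha\Gamma(x-x^0)+\alpha\sigma e_{i_s}$. The free goals contribute nothing to the first $k$ components, so

$$(Fp)^{[k]}\succcurlyeq a^{[k]}+\alpha\bigl(1+\sigma\gamma_s(x_{j_s}-x^0_{j_s})\bigr)\pi\succ a^{[k]} .$$

A short step from $p$ towards $\hat p$ is therefore feasible and strictly improves the achievement.

Thus, for small $\alpha$, no optimal solution of the expanded problem lies within $\delta$ of $p^0$. If points of $S(\alpha h)$ approached $x^0$, then, completed by their minimal deviations, they would approach $p^0$. So 3° fails.

**The remaining statements.** Relation (3.1) gives 4°, which implies 5° and 6°. Each of 5° and 6° implies $a(\alpha h)\to a$ for every $h$. Every accumulation point of the sets $S(\alpha h)$ then belongs to $S$. If $S$ is a single point, compactness gives 3°.

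Finally, $a$ is attained at a vertex of $P_0$. It therefore has polynomial size and is found by $K$ linear programs. Loose variables, free goals and arcs are found by minimizing and maximizing single coordinates over $P_k$ and $Q_k(i)$. This takes $O(Kmn)$ linear programs, followed by $K$ graph searches. ∎

We call the problem *stable* when 1°–3° hold. Thus either all optimal solutions survive small errors, with a Lipschitz estimate, or each of them is lost along some straight line of perturbations.

**COROLLARY 3.1.** *For $E=I\times J$, the problem is stable if and only if $S_k$ is a single point at every level $k$ at which some goal is priced.*

*Proof.* Every variable has an arc to every goal. ∎

So, if all coefficients are inexact, the first level that prices a goal must already determine the decision. Lower priorities can make stable choices only when some coefficients are exact.

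## 4. Marginal values

**THEOREM 4.1.** *Let the problem be stable. Suppose also that $a(\cdot)$ is continuous at every sufficiently small perturbation with $\Gamma=0$; this holds if the problems so perturbed are stable. Then, for every $h$ and every $x^0\in S$,*

$$a'_h=\operatorname*{lexmax}_{Y\in S^*}\,\bigl[-Y(\Gamma x^0+r)+(-YC)_L\beta^--(YC)_L\beta^+\bigr]. \tag{4.1}$$

*Proof.* Take $p^0\in P_K$ with $x$-part $x^0$. By (3.1), for small $\tau>0$ there are uniformly bounded vectors $q(\tau)$ with $p^0+\tau q(\tau)\in P_K(\tau h)$. Consider

$$h_{\alpha,\tau}=\bigl(\tau\Gamma,\ \ \alpha(\Gamma x^0+r)-\tau\Gamma x^0,\ \ \alpha\beta^-,\ \ \alpha\beta^+\bigr),$$

so that $h_{\tau,\tau}=\tau h$. The substitution $p=p^0+\alpha q$ turns the equations of this problem into

$$(A+\tau\Gamma)q+\Gamma x^0+r=0 .$$

The bounds active at $p^0$ become bounds on $q$ that do not depend on $\alpha$. The other bounds hold strictly at $q(\tau)$ for all small $\alpha$ and $\tau$, so they do not affect its optimality. Hence $p^0+\alpha q(\tau)$ is optimal for $h_{\alpha,\tau}$, and

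$$\frac{a(\tau h)-a}{\tau}=Fq(\tau)=\frac{a(h_{\alpha,\tau})-a}{\alpha}.$$

Let $\tau\to0$ with $\alpha$ fixed. Continuity gives $a'_h=(a(h_{\alpha,0})-a)/\alpha$. Now let $\alpha\to0$ and apply Proposition 2.1. ∎

Stability alone does not imply (4.1). Take $x\in[0,1]^2$ and the perturbed achievement function

$$\bigl(\,2(\alpha-x_1-x_2)_++((1-\alpha)x_1+x_2)_+\,,\ (x_1)_+\bigr)^T .$$

At $\alpha=0$ we have $S_1=\{0\}$, so the problem is stable. For small $\alpha>0$ the optimum is $(\alpha,0)$, and $a'_h=(1,1)^T$. Since $\Gamma x^0=0$, formula (4.1) would give the marginal vector of the target shift alone, which is $(1,0)^T$.

## 5. Limits of the criterion

Theorem 3.1 decides continuity of the achievement vector when the optimum is unique and all targets may be shifted. We examine these two assumptions in turn.

**PROPOSITION 5.1.** *Without uniqueness of the optimum, deciding statement 5° of Theorem 3.1 is coNP-hard, even for $K=2$.*

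*Proof.* Deciding whether $Z_1\subseteq Z_2$ for zonotopes $Z_l=c_l+H_l[-1,1]^{n_l}$ is coNP-complete [8]. We may assume that they intersect, as this can be checked by linear programming.

Use variables $x_0=1$, $x\in[-1,1]^{n_1}$ and $x'\in[-1,1]^{n_2}$. The first level minimizes $(x_0+\sum_j0\cdot x_j)_+$, and $E$ consists of these zero coefficients. The second level minimizes $\|(c_1-c_2)x_0+H_1x-H_2x'\|_1$. Thus $a_2=0$.

If $Z_1\subseteq Z_2$, then $a(h)=a+O(\|h\|)$, whichever $x$ the first level selects. Otherwise some vertex $\bar x$ of the cube is mapped outside $Z_2$. The coefficients $-\alpha\bar x_j$ force $x=\bar x$, and $a_2$ jumps. ∎

We now turn to *relative errors*. The set $E$ consists of the nonzero entries of $C$, and only perturbations $(\Gamma,0,0,0)$ are admitted. Nonzero targets are then inexact, while zero targets stay exact. We write $a(\Gamma)$ for the achievement vector.

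The class $\exists\mathbb R$ consists of the problems reducible in polynomial time to solvability of polynomial equations and inequalities over the reals. It contains NP. The complementary problems form the class $\forall\mathbb R$.

**THEOREM 5.1.** *For rational data and relative errors, deciding whether $a(\cdot)$ is continuous at $0$ is $\forall\mathbb R$-complete. It remains hard for $K=2$, nonnegative weights and a unique optimum, under the promise that one of the following holds:*

1° *near $\Gamma=0$, the function $a_1$ is Lipschitz and $a_2$ is identically zero;*

2° *some marginal vector is infinite.*

It is $\exists\mathbb R$-complete to decide whether integer quadratic polynomials have a common zero in the unit ball [13]. Homogenize them with a variable $z_0$, and add the equation $\sum_jz_j^2+s^2=z_0^2$ with a new variable $s$. This shows that it is $\exists\mathbb R$-hard to decide whether integer quadratic forms $z^TH_lz$ have a common nonzero real zero.

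Given such forms, let $L(z)$ be the matrix, linear in $z$, for which $L(z)w$ lists

— the numbers $z^TH_lw$,

— the numbers $z_jw_{j'}-z_{j'}w_j$ for $j<j'$,

— minus the sum of all these numbers.

The rows of $L(z)$ add up to zero. For $z\neq0$, the matrix $L(z)$ has a nontrivial kernel exactly when $z$ is a common zero of the forms, and then $L(z)z=0$.

For matrices $\lambda$ of the same shape as $L(z)$, put $(T\lambda)_{ij}=\lambda_{ij}-\lambda_{i-1,j}$, reading the row index cyclically.

**LEMMA 5.1.** *Let $Z$ be a closed cone containing no nonzero common zero of the forms. There is $\delta>0$ with the following property. Suppose that*

$$0\ne z\in Z,\qquad\|\xi-L(z)\|\le\delta\|z\|,\qquad\|\tilde T-T\|\le\delta,$$

*where $\tilde T$ is linear. Let $\gamma$ be any matrix, and put $\varphi(\xi)=\max_i\sum_j\gamma_{ij}\xi_{ij}$. Then there is $\mu\ge0$, $\mu\neq0$, such that $\varphi(\xi+s\tilde T\mu)\le\varphi(\xi)$ for small $s>0$.*

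*Proof.* By homogeneity, take $\|z\|=1$. Suppose that no such $\mu$ exists. Then no nonzero $\mu\ge0$ satisfies $\sum_j\gamma_{ij}(\tilde T\mu)_{ij}\le0$ for all rows $i$ attaining the maximum.

By Ville's theorem of the alternative, there is $y\ge0$, supported on these rows, such that the matrix $\omega_{ij}=y_i\gamma_{ij}$ satisfies $\tilde T^*\omega>0$. In particular $\omega\ne0$. Scale $y$ so that $\|\omega\|=1$.

We obtain $\omega_{ij}-\omega_{i+1,j}\ge-O(\delta)$ all around the cycle. Hence all rows of $\omega$ are within $O(\delta)$ of one vector $w$ with $\|w\|=1$. Therefore

$$y_i\varphi(\xi)=\sum_j\omega_{ij}\xi_{ij}=(L(z)w)_i+O(\delta)\qquad\text{for all }i.$$

The numbers on the left are all nonnegative or all nonpositive. Their sum is $O(\delta)$, because the rows of $L(z)$ add up to zero. So each of them is $O(\delta)$, and $\|L(z)w\|=O(\delta)$, with constants independent of $\gamma$.

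By compactness, $\|L(z)w\|$ has a positive minimum over unit vectors $z\in Z$ and $w$. This is a contradiction for small $\delta$. ∎

*Proof of Theorem 5.1.* **Construction.** The main variables are $x_0=1$, $t\in[0,1]$, $v\in[-1,1]$ and $\lambda_{ij}\in[0,1]$. There are also auxiliary variables with bounds $\pm M$, each defined by an equation.

For a variable $s$, the symbol $[s]$ stands for $s-s'$, where $s'$ is an auxiliary copy defined by the equation $s'=s$. With exact data, $[s]=0$. Under relative errors, each occurrence of $[s]$ becomes a small multiple of $s$. The other auxiliary variables are defined by

$$z_j=[x_0],\qquad\theta=\sum_j[z_j],\qquad\Lambda=\sum_{i,j}\lambda_{ij},\qquad\xi_{ij}=L_{ij}(z)+(T\lambda)_{ij}+[\Lambda].$$

The first level minimizes $M$ times the sum of the absolute residuals of all defining equations, plus

$$(v+2x_0)_++2\sum_i\Bigl(\sum_j[\xi_{ij}]-v\Bigr)_++(\Lambda-2\theta)_++(\theta-\Lambda-[t])_+ . \tag{5.1}$$

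The second level minimizes $(t)_+$.

For $\|\Gamma\|\le1/2$, the defining equations form a triangular system of bounded depth, with diagonal entries of modulus at least $1/2$. Solving it exactly gives values bounded by a number $M_0$, and changes (5.1) by at most $M_0$ times the sum of the residuals. Here $M_0$ can be taken polynomial in the number of variables and the largest coefficient. Take an integer $M>M_0$. Then every first-level optimum satisfies the perturbed equations.

At $\Gamma=0$, expression (5.1) forces $v=0$ and $\lambda=0$, and the second level gives $t=0$. So the optimum is unique and $a=(2,0)^T$. The function $a_1$ is Lipschitz, being a minimum of uniformly Lipschitz functions over a fixed box.

**The forms have a common zero $w\ne0$.** Normalize it so that $\sum_j w_j^2=1$. Add $\alpha w_j$ to the following coefficients:

— that of $x_0$ in the definition of $z_j$;

— that of $z_j$ in the definition of $\theta$;

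— that of $\Lambda$ in the definition of $\xi_{ij}$;

— that of $\xi_{ij}$ in (5.1).

Also replace $t'=t$ by $t'=(1+\alpha)t$, and replace $t-t'$ in (5.1) by $t-(1-\alpha)t'$. These changes are linear in $\alpha$. They give $z=\alpha w$, $\theta=\alpha^2$ and $[t]=\alpha^2t$. Since $L(w)w=0$,

$$\sum_j[\xi_{ij}]=\alpha\sum_jw_j(T\lambda)_{ij}+\alpha^2\Lambda .$$

The average of these numbers over $i$ is $\alpha^2\Lambda$, and for small $\alpha$ the best $v$ is their maximum. Thus (5.1) is at least

$$2+\alpha^2\Lambda+(\alpha^2-\Lambda-\alpha^2t)_+ .$$

The value 2 is attained, and it requires $\lambda=0$ and $t=1$. Hence $a_2=1$ for all small $\alpha>0$, which is case 2°.

**The forms have no common zero in $Z\setminus\{0\}$**, where $Z$ is a closed cone. Let $\varepsilon=\|\Gamma\|$ be small. The perturbed equations determine $z$ and $\theta$ from $\Gamma$ alone. We claim that

$$z\in Z\quad\Longrightarrow\quad a_2(\Gamma)=0. \tag{5.2}$$

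The equations give

$$z=O(\varepsilon),\qquad\theta=O(\varepsilon)\|z\|,\qquad\Lambda=\sum_{i,j}(1+O(\varepsilon))\lambda_{ij},\qquad\xi=\xi^0+\tilde T\lambda,$$

where $\xi^0=L(z)+O(\varepsilon)\|z\|$ and $\tilde T=T+O(\varepsilon)$.

The $i$-th summand of the second term of (5.1) is $1+O(\varepsilon)$ times $(\sum_j\gamma_{ij}\xi_{ij}-v)_+$, for a fixed matrix $\gamma=O(\varepsilon)$. So the best $v$ is $\varphi(\xi)$, and the first three terms reduce to

$$\Phi(\lambda)=\text{const}+\kappa_0\varphi(\xi)+(\kappa_1\Lambda-2\kappa_2\theta)_+,\qquad\kappa_0,\kappa_1,\kappa_2=1+O(\varepsilon).$$

Among the minimizers of $\Phi$, choose one with the largest $\Lambda$.

Suppose that $\Lambda<\tfrac32\theta$. Then $\theta>0$, so $z\neq0$ and $\|\lambda\|=O(\varepsilon)\|z\|$. The last term of $\Phi$ vanishes near $\lambda$, and the upper bounds on $\lambda$ are slack. Lemma 5.1 gives a feasible direction that increases $\Lambda$ without increasing $\Phi$. This contradicts the choice of $\lambda$.

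Hence $\Lambda\ge\tfrac32\theta$, and the last term of (5.1) vanishes at $t=0$. We have found a first-level optimum with $t=0$, which proves (5.2). If the forms have no nonzero common zero, take $Z$ to be the whole space. This gives case 1° and proves hardness.

**Membership.** Consider any problem (2.1) with rational data. By Proposition 2.1, a vector equals $a(\Gamma)$ exactly when it is the common value of a feasible primal solution and a feasible dual solution. So the following statement has an existential formula of polynomial length:

$$\psi(\varepsilon,\delta):\qquad\text{some admissible }\Gamma\text{ has }\|\Gamma\|\le\varepsilon\text{ and }\|a(\Gamma)-a\|\ge\delta .$$

Discontinuity means $\exists\delta>0\ \forall\varepsilon>0\ \psi(\varepsilon,\delta)$. We remove the two quantifiers by a known device (cf. [14]).

Suppose that a subset of $\mathbb R$ is defined by a formula of length $\ell$ with at most two quantifier blocks. Effective quantifier elimination [2, Chapter 14] and Cauchy's root bound show that its nonzero boundary points exceed $2^{-2^{c(\ell)}}$ in modulus, for a fixed polynomial $c$. Such a number has a short existential definition by repeated squaring.

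The set $\{\delta>0:\ \forall\varepsilon>0\ \psi(\varepsilon,\delta)\}$ is downward closed. It is therefore nonempty exactly when it contains a known number $\delta_0$ of this form. The set $\{\varepsilon>0:\ \psi(\varepsilon,\delta_0)\}$ is upward closed. It is all of $(0,\infty)$ exactly when it contains a second such number $\varepsilon_0$. Discontinuity is thus equivalent to the existential sentence $\psi(\varepsilon_0,\delta_0)$. ∎

**COROLLARY 5.1.** *There is a two-level problem with integer data and a unique optimum whose marginal vector under relative errors is finite in every rational direction, but infinite in some real direction.*

*Proof.* Apply the construction to the form $z_1^2-2z_2^2$. It has a nonzero real zero, so some marginal vector is infinite.

Along a rational direction $\alpha\Gamma$, the components of $z$ are rational functions of $\alpha$ with rational coefficients. Either $z$ vanishes identically, or $z/\|z\|$ tends to a rational vector, which is not a zero of the form. In both cases $z$ eventually stays in a closed cone to which (5.2) applies. Then $a_2=0$, and $a_1$ is Lipschitz. ∎

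## 6. Conclusion

For lexicographic GP with finite data and inexact targets, the optimal set is unstable exactly when a path through inexact coefficients leads from a loose variable to a goal priced by the multidimensional dual. Such a path can be found in polynomial time. If there is none, the optimal set and the achievement vector change by at most a constant times the error. If there is also none after small changes of targets and bounds, then the marginal vectors for matrix and target perturbations are

$$a'_h=\operatorname*{lexmax}_{Y\in S^*}\,[-Y(\Gamma x^0+r)].$$

When zero targets are treated as exact, deciding continuity of the achievement vector is $\forall\mathbb R$-complete, even with two levels and a unique optimum. No polynomial test then exists unless $\mathrm P=\exists\mathbb R$.
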